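# Parse Completion: A Short Proof that the Target Is Reachable

Claude

*Autonomous unpublished manuscript*

## Abstract

Parse completion learns a grammar by adding rules whenever an example fails to parse. Nowlan's theorem says that every context free language without the empty string can be reached in two phases. A finite sample is processed with a bias for new non-terminals, and further examples are processed with a bias for old ones. The theorem concerns the full search, in which a parse may be completed from any node, including the root, and it asserts that some branch succeeds. We give a three-step proof that also covers the companion theorem for right linear grammars. If the target has a Chomsky Normal Form grammar with $n$ non-terminals, the first phase needs at most $n$ strings. A separate argument bounds their length by $(n^2-n+1)2^{n-1}$, improving Nowlan's $2^{2n-1}$.

## 1 Introduction

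A learner that acquires hierarchical knowledge from its failures must both create categories and find out how they combine. When the knowledge is a grammar, the first task calls for rules with new non-terminals and the second for rules that reuse old ones. If rules are never withdrawn, an early addition may make the grammar permanently too general. It is therefore natural to ask whether a correct grammar can be reached at all.

Nowlan [7, Section 5] answered this question for parse completion. His argument for context free languages takes a largest acyclic subgraph of the dependency graph of a target grammar. It repairs the non-terminals that have lost all their rules, shows that the repairs add no unwanted strings, and then restores the deleted rules. The checks that parse completion can build the intermediate and final grammars are left to the reader. The first check is not a formality: the intermediate grammar in his Figure 17 contains both $S\to C_bA$ and $A\to C_bD_1$, and $C_b$ cannot be new in both. Regular languages receive a separate proof using automata. We know of no other proofs of these theorems.

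We start from the sample instead. We select a few derivation trees and let the learner copy each one whole. No cycles have to be broken, nothing has to be repaired, and one argument serves both classes of grammar. The only outside fact it uses is the existence of normal forms.

Several ingredients are borrowed. Relabelling derivation trees, and finishing with rules of the target, both occur in Nowlan's proof. Giving each sample string its own branch is the idea behind the canonical grammars surveyed by Fu and Booth [3] and the maximal canonical automaton of Dupont, Miclet and Vidal [2]. That literature also uses samples that exercise every part of the target. There, as in the work of VanLehn and Ball [9] on derivation trees, generalization proceeds by merging, which parse completion cannot do. Nakamura [6] generates the rules missing from an incomplete parse. Potashnik [8] studies chains of subgrammars of the target, guided by unparsed strings, much as in our last step. Our contribution is to select and label the trees so that these ideas give legal completions in both phases.

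## 2 The Completion Step

Suppose the current grammar is $S\to AB$, $A\to a$, $B\to b$, and the string $aab$ arrives. Adding $A\to AA$ lets it parse using only old non-terminals. Adding $A\to CD$, $C\to a$, $D\to a$ lets it parse using new ones. Parse completion keeps such alternatives as separate branches of a search.

To make this precise, we regard a *grammar* as a finite set of rules with start symbol $S$. The symbol $S$ belongs to every grammar, even the empty one, and may appear on the right hand side (RHS) of a rule. We fix one of two forms:

- *Chomsky Normal Form* (CNF), with rules $A\to BC$ and $A\to a$.
- *Right linear*, with rules $A\to aB$ and $A\to a$.

The second is the form used in Nowlan's proof for regular languages. As in his Figure 14, a rule $A\to aB$ may be added without first having a rule with RHS $a$.

Following [7], we consider only languages without the empty string. Every such context free language has a CNF grammar, and every such regular language has a right linear grammar [5].

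**Definition:** Let $H$ be a grammar and let $w\notin L(H)$. A *completion* of $H$ on $w$ replaces $H$ by $H\cup R$, where $R$ is a set of rules of the fixed form that is minimal under inclusion subject to $w\in L(H\cup R)$.

- The completion is *new* if no non-terminal on an RHS in $R$ belongs to $H$, and none occurs twice among these RHSs.
- The completion is *old* if every non-terminal in $R$ belongs to $H$.

A string that already parses causes no change. The *partial order generated from* a grammar $G_S$, for a target $L$, consists of the grammars reachable from $G_S$ by finitely many old completions on strings of $L$.

Each new or old completion is an output of Nowlan's procedure [7, Figure 4] under the corresponding bias. To see this, take a derivation tree for $w$ in $H\cup R$. By minimality, $R$ is exactly the set of its rules missing from $H$. The procedure tries every partition and every permitted labelling from the root down, so it finds this tree, up to the names of new non-terminals. Requiring minimality only narrows the search, so our results also hold without that requirement.

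As in Nowlan's proof, no branch is pruned, and a completion is not obliged to use an existing rule. The theorem would be false if existing binary rules had to be applied wherever possible, as some passages of [7] suggest. For the target $\{ab,cd\}$, the first string, say $ab$, would produce rules $S\to XY$, $X\to a$, $Y\to b$. The second would then force $X\to c$ and $Y\to d$, admitting $ad$ for good. Nowlan's own construction uses the freedom we assume, since the intermediate grammar of his Figure 17 has two binary rules for $S$.

## 3 Reaching the Target in the Partial Order

Consider the language $\{a^mb^m : m\ge1\}$ with the grammar

$$S\to AB,\quad S\to AC,\quad C\to SB,\quad A\to a,\quad B\to b.$$

The tree for $ab$ contains $S$, $A$ and $B$, and the tree for $aabb$ supplies $C$. We copy both trees, using subscripts to keep repeated labels apart:

$$
\begin{array}{ll}
ab: & S\to AB,\quad A\to a,\quad B\to b;\\[2pt]
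aabb: & S\to A_1C,\quad C\to S_1B_1,\quad S_1\to A_2B_2,\\
& A_1\to a,\quad A_2\to a,\quad B_1\to b,\quad B_2\to b.
\end{array}
$$

Each copy is a new completion. Every original non-terminal is now old, so the original rules have become available. The string $aaabbb$ can be completed with the single rule $C\to SB$, and the result generates the target. The general proof follows this example.

**Theorem 1:** Let $G$ be a CNF or right linear grammar with $n$ non-terminals and $r$ rules, and let $L=L(G)$. With completions in the same form as $G$, there are a set $P\subseteq L$ of at most $n$ strings and a grammar $G_S$ such that:

1. When $P$ is presented in order of non-decreasing length, some sequence of new completions leads from the empty grammar to $G_S$. Moreover $L(G_S)=P$.
2. The partial order generated from $G_S$ contains a grammar for $L$, reached by at most $r$ old completions.

**Proof:** *Step 1: Select the trees.* Go through the strings of $L$ in order of length, breaking ties alphabetically. If the current string has a derivation tree in $G$ containing a non-terminal that occurs in no previously selected tree, select the string and one such tree. Otherwise skip it. Each selection brings in another non-terminal, so we obtain distinct strings $w_1,\dots,w_k$ with trees $T_1,\dots,T_k$, where $k\le n$. Put $P=\{w_1,\dots,w_k\}$.

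Let $G_0$ consist of the rules of $G$ whose non-terminals all occur among the selected trees. Then $L(G_0)=L$, because the selected trees, and all trees of skipped strings, use only these non-terminals.

*Step 2: Copy the trees.* Attach subscripts to the non-terminal labels in $T_1,\dots,T_k$ so that, across all the trees, those below the roots are distinct from one another and from $S$. Leave the roots unchanged, and also leave unchanged one occurrence of each non-terminal other than $S$. Let $R_i$ be the set of rules of the relabelled $T_i$, and put $G_S=R_1\cup\dots\cup R_k$.

Every non-terminal of $G_S$ other than $S$ has exactly one rule, so a derivation tree is determined by the rule at its root. Hence any union of the sets $R_i$ generates exactly the corresponding strings $w_i$, and deriving $w_i$ takes all of $R_i$. Whatever the order of presentation, $w_i$ therefore fails to parse when it arrives, and adding $R_i$ is a completion. The labelling makes this completion new. This proves part 1.

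*Step 3: Add rules of the target.* Let $H$ be any grammar with $G_S\subseteq H\subseteq G_S\cup G_0$. Erasing the attached subscripts turns every rule of $H$ into a rule of $G$, so $L(H)\subseteq L$. If the inclusion is strict, take any $w\in L\setminus L(H)$. Since $G_0$ derives $w$, there is a minimal $R\subseteq G_0$ with $w\in L(H\cup R)$. Adding $R$ is an old completion, because Step 2 placed every non-terminal of $G_0$ in $G_S$.

Start with $H=G_S$ and repeat. Each completion adds at least one more rule of $G_0$, so after at most $r$ completions we have $L(H)=L$. ∎

The CNF and right linear cases give Nowlan's theorems for context free and regular languages respectively. His printed context free statement says "new" for both phases. The second occurrence is a misprint: his proof uses old non-terminals there, and new completions alone give only finite languages.

## 4 The Length of the Sample Strings

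Nowlan's theorem statements ask only for a finite sample, so Section 3 proves them in full. His proofs also give the length bounds $2^{2n-1}$ for CNF grammars and $2n-1$ for automata. We now bound the sample already chosen, using the cutting argument behind the pumping lemma [1, 5].

From a deterministic automaton that rejects the empty string we form a right linear grammar in the usual way. The non-terminals are the states, with $S$ the start state. A transition from $A$ to $B$ on $a$ gives the rule $A\to aB$, and also $A\to a$ if $B$ is accepting. Each accepted string then has exactly one derivation tree.

**Theorem 2:** Let $P$ be the sample selected in the proof of Theorem 1.

1. If $G$ is a CNF grammar with $n$ non-terminals, every string of $P$ has length at most $(n^2-n+1)2^{n-1}$, which is at most $2^{2n-1}$.
2. If $G$ comes from a deterministic automaton with $n$ states, every string of $P$ has length at most $2n-1$.

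**Proof:** A *repetition* in a tree is a pair of nodes with the same non-terminal label, one strictly below the other. To *cut* it is to replace the upper node's subtree by the lower node's. This gives a valid tree with the same root label and a strictly shorter yield.

A tree without repetitions has at most $n$ non-terminals on any path from its root. It therefore has at most $2^{n-1}$ leaves in CNF, and at most $n$ in right linear form. These bounds apply to $T_1$, because $w_1$ is a shortest string of $L$.

Now let $i>1$, so that $n\ge2$. Choose a node $x$ of $T_i$ whose label $A$ occurs in no earlier selected tree. We use the following observation.

> (∗) If a cut in $T_i$ leaves a tree containing $A$, then the yield of that tree is one of $w_1,\dots,w_{i-1}$.

Indeed, the yield is shorter than $w_i$, so Step 1 examined it earlier. At that time $A$ had not appeared, so the string was selected, possibly with a different tree.

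*Part 1.* Put $d=n2^{n-1}$ and consider the path from the root to $x$. Each node of the path other than $x$ has one child off the path. Call the subtrees at these children, together with the subtree at $x$, the *pieces*. There is one piece for each node of the path, and the pieces partition the leaves. There are three cases.

1. Some piece contains a repetition. Cut one in that piece whose upper node is as deep as possible. The two subtrees beneath that node have no repetitions, so fewer than $2^n\le d$ leaves are lost. Every piece keeps its root label, so $A$ survives.
2. No piece contains a repetition, and the path has more than $n$ nodes. Cut a repetition among its first $n+1$ nodes. This keeps $x$ and removes at most $n$ pieces, hence at most $d$ leaves.
3. No piece contains a repetition, and the path has at most $n$ nodes. Then $|w_i|\le d$.

Using (∗) in the first two cases, we always have $|w_i|\le|w_{i-1}|+d$. Since $k\le n$, every sample string has length at most

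$$2^{n-1}+(n-1)d=(n^2-n+1)2^{n-1}.$$

Finally, $n^2-n+1\le2^n$ holds for $n=1,2,3$, and from $n=3$ onward the left side at most doubles when $n$ increases by one.

*Part 2.* Derivation trees are now unique. By (∗), a cut that preserved $A$ would produce one of $T_1,\dots,T_{i-1}$, none of which contains $A$. So there is no repetition on the path from the root to $x$, and none in the subtree at $x$. Each of these two parts has at most $n$ non-terminal nodes, and they share $x$. Thus $T_i$ has at most $2n-1$ non-terminal nodes, each contributing one letter. ∎

Nowlan introduces his automata as deterministic, although his argument does not appeal to determinism. We have not proved the bound $2n-1$ for nondeterministic automata. Theorem 1 and the CNF bound hold for ambiguous grammars as well.

## 5 Conclusion

The first phase of parse completion needs only to supply enough non-terminals without committing the learner to a wrong rule. Copies of at most $n$ derivation trees do this. The target's own rules can then be added as failures call for them, and erasing subscripts shows that no unwanted string is admitted.

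The result places a correct grammar in the search space. It does not tell a learner which branch holds that grammar, and positive examples alone cannot identify all context free languages in the limit [4]. Choosing among the branches requires further biases or further information from a teacher.
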